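\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\ii}{\mathcal{I}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\aff}{\mathcal{A}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tD}{\mathsf{D}}
\newcommand{\tO}{\mathsf{O}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The computational threshold of positive deautoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
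We determine the complexity of the problem, posed by Finesso and Spreij, of approximating a nonnegative signal $y=(y_0,\dots,y_{2m})$ in I-divergence by the autoconvolution of a nonnegative signal. For data of total mass one, a closed formula always achieves divergence at most $\log 4$. We prove that, under the Exponential Time Hypothesis, no polynomial time algorithm guarantees a smaller constant, not even for data within $m^{-\log m}$ of an exact autoconvolution. Any improvement requires time $m^{(\log m)^{1-o(1)}}$. This is matched by an algorithm, based on a lifting to exchangeable laws, that approximates the global minimum within any fixed accuracy in time $m^{O(\log m)}$. We also show that the problem is NP-hard at distance $\exp(-m^{1-\eta})$ from the exact model, and solvable in polynomial time at distance $\exp(-m^{1+\eta})$.

\medskip\noindent
{\small\textsl{AMS subject classification:} 93B30, 94A17, 68Q17}
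\end{abstract}

\section{Introduction}

Recovering a signal from its convolution with itself is a basic nonlinear inverse problem. For functions on the real line it has mostly been studied as an ill-posed equation in need of regularization, see \cite{gh}. For finite nonnegative signals the equation generically has no solution, and one asks for a best approximation instead. In probabilistic terms, one looks for independent and identically distributed $X_1,X_2$ whose sum is as close as possible in law to a given random variable.

Finesso and Spreij \cite{fs} formulated this problem with the I-divergence as criterion. They proved that a minimizer exists, derived an alternating minimization algorithm in the manner of \cite{ct}, and showed that its limit points satisfy the Kuhn-Tucker conditions. An algorithm of the same kind appears in \cite{cl}, and a variant of the problem is treated in \cite{fs2}. The guarantees obtained there are local. In the experiments of \cite{fs} the iteration sometimes ends in a non-optimal local minimum, even on exact data, and the authors recommend restarting it from several points. This leaves open whether restarts, or any other efficient method, can be relied upon to find a good approximation.

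The known complexity results concern exact problems. Bausch and Cubitt \cite{bc} showed that one can decide in polynomial time whether a distribution is an autoconvolution, whereas deciding whether it is a convolution of two arbitrary nontrivial factors is NP-complete. They extend the first result to a weak membership problem \cite[Theorem 5]{bc}, in which one must assert either that a divisible distribution is near the data or that an indivisible one is. As indivisible distributions are dense, this does not determine the distance from the data to the model. Abboud, Fischer, Safier and Wallheimer \cite{afsw} proved that it is NP-complete to recognize sets of the form $A+A$. There the multiplicities are discarded, and it is the multiplicities that make exact deautoconvolution easy. We know of no earlier hardness result for the problem of \cite{fs}, and of no subexponential algorithm with a global guarantee.

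This paper provides both, and they match. For normalized data the minimal divergence lies between $0$ and $\log 4$, and the upper bound is achieved by a formula that involves no optimization. Our main result, Theorem~\ref{thm:main}, says that under the Exponential Time Hypothesis one cannot tell the two ends of this interval apart in polynomial time. Data that fit the model almost perfectly are indistinguishable from data that fit it as badly as any data can. Theorem~\ref{thm:alg} shows that the quasi-polynomial lower bound has the right order: every fixed accuracy is attainable in time $m^{O(\log m)}$. Theorem~\ref{thm:np} locates the noise level at which the tractability of the exact problem is lost.

We use several known techniques. The analysis of the algorithm is the entropy argument behind correlation rounding \cite{brs,rt} and the de Finetti theorems of \cite{bh}. Encoding truth values in the signs of a square root, with nonnegativity enforcing the clauses, was done for matrices in \cite{bc}. Sidon sets and the masking of cross terms are central in \cite{afsw}. The quasi-polynomial lower bound uses the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{aim}. The obstacle particular to our problem is that the reduction must write down $x*x$, with all its weights and almost without error, although $x$ encodes a satisfying assignment that the reduction does not know. We overcome it with a signal built from the multiplication of shared secrets \cite{bgw}, used in the spirit of \cite{ikos}. A second argument shows that for unsatisfiable formulas no signal at all does noticeably better than the closed formula.

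The paper is organized as follows. Section~\ref{sec:problem} contains the problem, two elementary lemmas and the main results. The algorithm is derived in Section~\ref{sec:lift}. Section~\ref{sec:np} deals with exponentially small noise. In Section~\ref{sec:games} we construct a family of games on the groups $\ff_2^d$, and in Section~\ref{sec:signals} we turn them into signals and prove the main theorem.

\section{Problem statement and main results}\label{sec:problem}

Let $\sm_m$ be the set of probability vectors indexed by $\{0,\dots,m\}$, $m\ge1$. We write $\one_j$ for the unit mass at $j$ and $\|\cdot\|$ for the $\ell_1$ norm. Logarithms are natural. The autoconvolution is $(x*x)_i=\sum_jx_jx_{i-j}$, and the I-divergence of nonnegative vectors is $\ii(p\|q)=\sum_i(p_i\log(p_i/q_i)-p_i+q_i)$. The latter is homogeneous, and minimizers of $\ii(y\|x*x)$ over $x\ge0$ satisfy $(\sum_jx_j)^2=\sum_iy_i$, see \cite[Proposition 2.4]{fs}. After normalization, Problem 2.2 of \cite{fs} therefore takes the following form.

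\begin{problem}\label{problem}
Given $y\in\sm_{2m}$, minimize $\ii(y\|x*x)$ over $x\in\sm_m$.
\end{problem}

We denote the minimum by $\ii^\star(y)$, and put $\Delta(y)=\min_{x\in\sm_m}\|y-x*x\|$. For probability vectors let $\aff(p,q)=\sum_i\sqrt{p_iq_i}$ be the affinity and $h(p,q)=\|\sqrt p-\sqrt q\|_2$ the Hellinger distance. We shall use the standard inequalities
\begin{equation}\label{eq:standard}
\ii(p\|q)\ge-2\log\aff(p,q)\ge h(p,q)^2,\qquad
2-2\aff(p,q)=h(p,q)^2\le\|p-q\|,
\end{equation}
and Pinsker's inequality $\ii(p\|q)\ge\frac12\|p-q\|^2$.

\subsection{Two initial results}

The first lemma shows that no data are very far from the model.

\begin{lemma}\label{lem:fold}
Let $\tilde y_0=y_0$ and $\tilde y_j=y_j+y_{j+m}$ for $1\le j\le m$. The signal
\begin{equation}\label{eq:fold}
x^\circ=\tfrac14\one_0+\tfrac14\one_m+\tfrac12\tilde y
\end{equation}
satisfies $x^\circ*x^\circ\ge y/4$ componentwise. Hence $\ii^\star(y)\le\log4$. Moreover $\Delta(y)\le1$.
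\end{lemma}

\begin{proof}
One has $x^\circ*x^\circ\ge\frac14(\one_0+\one_m)*\tilde y\ge y/4$. For the last assertion we may assume by symmetry that the restriction $y'$ of $y$ to $[0,m]$ has mass $w\ge\frac12$. For $x=\frac12\one_0+y'/(2w)$, both $y$ and $x*x$ dominate $y'/(2w)$, which has mass $\frac12$.
\end{proof}

Mixing with $x^\circ$ removes the singularity of the divergence at a cost that does not depend on $m$. For $0<\tau\le\frac14$, $x\in\sm_m$ and $q\in\sm_{2m}$ put
\[
R_\tau x=(1-2\tau)x+2\tau x^\circ,\qquad
\ii_\tau(q)=\sum_{i:\,y_i>0}y_i\log\frac{y_i}{q_i+\tau^2y_i}.
\]

\begin{lemma}\label{lem:repair}
It holds that
\begin{equation}\label{eq:repair}
\ii(y\|R_\tau x*R_\tau x)\le\ii_\tau(q)+\frac{h(q,x*x)}{\tau}+6\tau .
\end{equation}
Moreover $\frac12\Delta(y)^2\le\ii^\star(y)\le6\Delta(y)^{1/4}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fold}, $R_\tau x*R_\tau x\ge(1-2\tau)^2(x*x+\tau^2y)$. Since $-2\log(1-2\tau)\le6\tau$, the left side of \eqref{eq:repair} is at most $\ii_\tau(x*x)+6\tau$. The function $s\mapsto\log(s^2+b^2)$ has Lipschitz constant $1/b$. Taking $b=\tau\sqrt{y_i}$ we get
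\[
|\ii_\tau(p)-\ii_\tau(q)|\le\frac1\tau\sum_i\sqrt{y_i}\,|\sqrt{p_i}-\sqrt{q_i}|\le\frac{h(p,q)}\tau ,
\]
which proves \eqref{eq:repair}. If $\Delta(y)>0$, the upper bound on $\ii^\star(y)$ follows with $q=y$ and $\tau=\Delta(y)^{1/4}/4$, because $\ii_\tau(y)\le0$. If $\Delta(y)=0$ it is trivial. The lower bound is Pinsker's inequality.
\end{proof}

\subsection{Main results}

Data are rational and time is counted in bit operations. The data used in the lower bounds have bit length polynomial in $m$. The Exponential Time Hypothesis (ETH) \cite{ip} implies, by the sparsification lemma \cite{ipz}, that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$. We use it in this form.

\begin{theorem}\label{thm:main}
Assume ETH. There is a constant $C$ such that, for every $\eps>0$, no algorithm running in time $m^{\log m/(\log\log m)^C}$ distinguishes between
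\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\ii^\star(y)\le m^{-\log m}$ and $\Delta(y)\le m^{-\log m}$,
\item $\ii^\star(y)\ge\log4-\eps$ and $\Delta(y)\ge1-\eps$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:fold}, the constants $\log4$ and $1$ cannot be increased. The next theorem shows that the exponent of $m$ is optimal up to the power of $\log\log m$.

\begin{theorem}\label{thm:alg}
Given $y\in\sm_{2m}$, $\eps\in(0,1)$ and an integer $2\le K\le m+1$, Algorithm~\ref{alg} returns $x\in\sm_m$ and a number $L$ such that
\[
\ii(y\|x*x)-\eps\le L\le\min\Big\{\ii(y\|u*u):\ u\in\sm_m,\ \max_ju_j\le\frac K{m+1}\Big\}.
\]
Its running time is $(m+1)^{O(\eps^{-4}\log K)}$ times a polynomial in the bit length of $y$.
\end{theorem}

For $K=m+1$ the minimum on the right is $\ii^\star(y)$, and $L$ certifies that $x$ is globally optimal within $\eps$. Together the two theorems say that, under ETH, the time needed to solve Problem~\ref{problem} with additive error $\eps$ is $m^{(\log m)^{1+o(1)}}$ for every fixed $0<\eps<\log4$. For fixed $K$ and $\eps$ the algorithm is polynomial. This covers signals of bounded dynamic range, like those generating the exact data in the experiments of \cite{fs}.

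At higher accuracy the problem is NP-hard.

\begin{theorem}\label{thm:np}
For every $\eta\in(0,1)$ it is NP-hard to distinguish data for which $\ii^\star(y)$ and $\Delta(y)$ are at most $\exp(-m^{1-\eta})$ from data for which both are at least $m^{-\eta}$.
\end{theorem}

Proposition~\ref{prop:easy} will show that $1-\eta$ cannot be replaced with $1+\eta$, unless $\mathrm P=\mathrm{NP}$.

\section{Lifting and the algorithm}\label{sec:lift}

The lifting of \cite{fs} replaces $x$ by the law of a pair of independent variables. We pass to a longer tuple and relax independence to exchangeability, which is a linear condition.

First we linearize the criterion. Let $1/\tau\ge4$ be an integer and $G_\tau=\{\tau,2\tau,\dots,\tau^{-2}\}$. For $a\in G_\tau$ fix a rational $c_a\in[1+\log a-\tau,\,1+\log a]$, and define
\[
\Phi(q)=\sum_{i=0}^{2m}\max_{a\in G_\tau}(c_ay_i-aq_i).
\]

\begin{lemma}\label{lem:linear}
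For $q\in\sm_{2m}$ one has $\ii_\tau(q)-2\tau\le\Phi(q)\le\ii(y\|q)$.
\end{lemma}

\begin{proof}
The upper bound follows from $(1+\log a)y_i-aq_i\le y_i\log(y_i/q_i)$. For the lower bound, if $y_i>0$ let $a^*=y_i/(q_i+\tau^2y_i)$ and choose $a\in G_\tau$ with $a^*\le a\le a^*+\tau$. Then $aq_i\le y_i+\tau q_i$, so that $c_ay_i-aq_i\ge y_i\log a^*-\tau y_i-\tau q_i$. If $y_i=0$ choose $a=\tau$. Now sum over $i$.
\end{proof}

Let $P$ be a permutation invariant law of $(X_1,\dots,X_{k+1})\in\{0,\dots,m\}^{k+1}$. For a word $z$ of length $|z|=t$ write $P(z)$ for the probability that $(X_1,\dots,X_t)=z$. If $t<k$ and $P(z)>0$, let $x^z$ and $q^z$ be the conditional laws of $X_{t+1}$ and of $X_{t+1}+X_{t+2}$ given this event.

\begin{problem}\label{problem:lp}
Minimize $\frac1k\sum_{|z|<k}P(z)\Phi(q^z)$ over the permutation invariant laws $P$ that satisfy $P(z,j)\le\frac K{m+1}P(z)$ for all $j$ and all $|z|\le k$.
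\end{problem}

This is a linear program, since
\[
P(z)\Phi(q^z)=\sum_i\max_{a\in G_\tau}\Big(c_ay_iP(z)-a\sum_{j+j'=i}P(z,j,j')\Big).
\]

\begin{algorithm}\label{alg}
Put $\tau=1/\lceil10/\eps\rceil$ and $k=\tau^{-4}\lceil\log_2K\rceil$. Compute the value $L$ of Problem~\ref{problem:lp} and a solution $P$. For every $z$ with $|z|<k$ and $P(z)>0$, evaluate the divergence of the signal $R_\tau x^z$ within $\tau/2$. Return the best of these signals, and $L$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The program has $(m+1)^{O(k)}$ variables and constraints, and linear programs are solvable in polynomial time. This gives the running time. If $\max_ju_j\le K/(m+1)$, then the product law $u^{\otimes(k+1)}$ is feasible, so $L\le\Phi(u*u)\le\ii(y\|u*u)$.

Let $H_t=H(X_{t+1}\mid X_1,\dots,X_t)$ be the conditional entropies under $P$. Then $H_0\le\log(m+1)$, and the constraints give $H_k\ge\log((m+1)/K)$. By exchangeability, the conditional mutual information of $X_{t+1}$ and $X_{t+2}$ given $X_1,\dots,X_t$ equals $H_t-H_{t+1}$. Passing from a pair to its sum decreases divergence. With \eqref{eq:standard} we obtain
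\[
\sum_{|z|=t}P(z)\,h(q^z,x^z*x^z)^2\le\sum_{|z|=t}P(z)\,\ii(q^z\|x^z*x^z)\le H_t-H_{t+1}.
\]
Now average over all $|z|<k$ with the weights $P(z)/k$, which sum to one. The average of $h(q^z,x^z*x^z)$ is at most $\sqrt{(\log K)/k}\le\tau^2$. By Lemmas~\ref{lem:repair} and~\ref{lem:linear}, the average divergence of the signals $R_\tau x^z$ is at most $L+2\tau+\tau+6\tau$. The returned signal thus has divergence at most $L+10\tau\le L+\eps$.
\end{proof}

\section{Exponentially small noise}\label{sec:np}

Exact data are inverted by taking the square root of a polynomial. This procedure tolerates a very small amount of noise.

\begin{proposition}\label{prop:easy}
From $y\in\sm_{2m}$ one can compute in polynomial time a vector $\hat x$ such that $\|\hat x-x\|\le2(16m)^m\|y-x*x\|$ for every $x\in\sm_m$.
\end{proposition}

\begin{proof}
Let $X(\zeta)$ and $Y(\zeta)$ be the generating polynomials of $x$ and $y$, and let $\delta=\|y-x*x\|$. On the disc $|\zeta-1|\le1/(8m)$ one has $|\zeta^i-1|\le e^{1/4}-1<0.3$ for $i\le2m$. Hence $|X-1|<0.3$, $|Y-1|<0.3$ and $|Y-X^2|\le1.3\,\delta$ there. The principal root satisfies $\operatorname{Re}(\sqrt Y+X)\ge1.5$, so $|\sqrt Y-X|\le\delta$. By Cauchy's estimate, the coefficients of $(\zeta-1)^j$ in $\sqrt Y$ and in $X$ differ by at most $(8m)^j\delta$. Let $\hat x$ be the coefficient vector, in powers of $\zeta$, of the Taylor polynomial of degree $m$ of $\sqrt Y$ at $1$. It is rational because $Y(1)=1$, it is computable in polynomial time, and $\|\hat x-x\|\le\delta\sum_{j\le m}(16m)^j$.
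\end{proof}

With somewhat more noise, the signs of the square root can be chosen independently in separate frequency bands. We exploit this first on a cyclic group.

\begin{lemma}\label{lem:cyclic}
Let a 3-CNF formula have $n$ variables and $n$ clauses, each with three distinct variables, where $n$ is large. There are integers $\ell=O(n^2)$ and $Z=\Theta(n^6)$ and a law $\nu$ on $\zz_\ell$, computable to any precision in time polynomial in $n$ and the number of digits, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the formula is satisfiable, then $\nu=\mu*\mu$ for some law $\mu$.
\item If $\|\nu-\mu*\mu\|\le Z^{-2}$ for some law $\mu$, then the formula is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\in[8n,16n)$ be a power of two, $Q=2n+1$ and $\ell=PQ$, so that $\zz_\ell\cong\zz_P\times\zz_Q$. Put $B=12n^2$. Define functions $a_*,a_0,\dots,a_n$ on $\zz_Q$, vanishing outside $\{0,\dots,n\}$, as follows. At $j=0$ let $a_*(0)=(n+1)n^4$ and $a_q(0)=n^4$ for $0\le q\le n$. For $1\le j\le n$ let $a_*(j)=B+1$ and $a_0(j)=-B$. For such $j$ and $q\ge1$, let $a_q(j)$ be $1$, $-1$ or $0$ according as variable $q$ occurs in clause $j$ positively, negatively or not at all. Put $S=\sum_ja_*(j)\sim n^5$ and $Z=PS$. With $\omega_0=1$, $\omega_q=2q$ for $q\ge1$, and $\vartheta_t=2\pi t/P$, define for $\sigma\in\{\pm1\}^{n+1}$
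\[
f_\sigma(t,j)=\frac1Z\Big(a_*(j)+\sum_{q=0}^n\sigma_qa_q(j)\cos\omega_q\vartheta_t\Big).
\]
This function sums to one. Its Fourier transform $\hat f_\sigma(\omega,\xi)$ equals $\hat a_*(\xi)/S$ for $\omega=0$, equals $\sigma_q\hat a_q(\xi)/(2S)$ for $\omega=\pm\omega_q$, and vanishes otherwise. Therefore $\nu=f_\sigma*f_\sigma$ does not depend on $\sigma$:
\[
\nu(t,j)=\frac P{Z^2}\Big((a_**a_*)(j)+\frac12\sum_{q=0}^n(a_q*a_q)(j)\cos\omega_q\vartheta_t\Big).
\]
Since $\sum_qa_q(j)^2\le a_*(j)^2$ for all $j$, the Cauchy-Schwarz inequality gives $\nu\ge0$.

\smallskip\noindent
(i) Let $\sigma_1,\dots,\sigma_n$ satisfy the formula, with $+1$ meaning true, and let $\sigma_0=1$. Clearly $f_\sigma(t,0)\ge0$. For $1\le j\le n$, the inequality $1-\cos2q\vartheta\le4q^2(1-\cos\vartheta)$ gives
\[
Zf_\sigma(t,j)\ge1+\sum_{q\ge1}\sigma_qa_q(j)+(B-12n^2)(1-\cos\vartheta_t)\ge0 .
\]
So $\mu=f_\sigma$ is a law.

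\smallskip\noindent
(ii) Write $f$ for $f_\sigma$ with all $\sigma_q=1$. At every frequency $|\hat\mu^2-\hat f^2|\le Z^{-2}$, so there are signs $s(\omega,\xi)$ with $|\hat\mu-s\hat f|\le1/Z$.

The row $j=0$ has $\nu$-mass at least $(a_*(0)/S)^2=1-O(n^{-2})$. Let $w$ be its $\mu$-mass. As $Q$ is odd, its mass under $\mu*\mu$ is at most $w^2+\frac12(1-w)^2\le1-\frac12(1-w)$. Hence $1-w=O(n^{-2})$, and
\[
|\hat\mu(\omega,\xi)-\hat\mu(\omega,0)|=O(n^{-2})\quad\text{for all }\omega,\xi .
\]
On the other hand $\operatorname{Re}\hat a_q\ge n^4-nB$, so $\operatorname{Re}\hat f(\omega,\xi)\ge1/(3n)$ for $\omega=\pm\omega_q$. The same bound holds for $\omega=0$. For these $\omega$, the number $\operatorname{Re}\hat\mu(\omega,\xi)$ thus has sign $s(\omega,\xi)$ and modulus at least $1/(4n)$. Consequently $s(\omega,\xi)$ does not depend on $\xi$. It equals $1$ for $\omega=0$, and it is even in $\omega$ because $\mu$ is real.

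With $\sigma_q=s(\omega_q,0)$ we conclude that $|\hat\mu-\hat f_\sigma|\le1/Z$ at all frequencies. By Fourier inversion $|\mu-f_\sigma|\le1/Z$, so $Zf_\sigma\ge-1$. Evaluate this at $t=0$ if $\sigma_0=1$, and at $t=P/2$ if $\sigma_0=-1$. The result is $\sum_{q\ge1}\sigma_qa_q(j)\ge-2$ for every clause $j$, so every clause has a true literal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
By repeating clauses and adding unused variables, any instance of 3-SAT is brought into the form required by Lemma~\ref{lem:cyclic}. Take $m=Z^{\lceil5/\eta\rceil}$. Since $\ell^2\le Z\le m^{\eta/5}$, the number $\varrho=\ell^2e^{-2m/\ell^2}$ is at most $\exp(-m^{1-\eta/5})$. For a law $\mu$ on $\zz_\ell$ define
\[
\mu^{[m]}_j=\ell\,\mu(j\bmod\ell)\binom mj2^{-m},\qquad0\le j\le m.
\]
With $w=e^{2\pi i/\ell}$, its generating polynomial is $\sum_{a\in\zz_\ell}\hat\mu(a)\big((1+w^a\zeta)/2\big)^m$. In the square of this polynomial, the diagonal terms add up to the generating polynomial of $(\mu*\mu)^{[2m]}$. For $a\ne b$, the coefficients of $(1+w^a\zeta)(1+w^b\zeta)/4$ have $\ell_1$ norm at most $\cos^2(\pi/2\ell)\le e^{-2/\ell^2}$. Hence
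\begin{equation}\label{eq:window}
\|\mu^{[m]}*\mu^{[m]}-(\mu*\mu)^{[2m]}\|\le\varrho .
\end{equation}
Also, $\ell$ times the binomial probability of a residue class modulo $\ell$ differs from $1$ by at most $\ell\cos^m(\pi/\ell)\le\varrho$. So the reduction of $\mu^{[m]}$ modulo $\ell$ is within $\varrho$ of $\mu$, and likewise for $\mu^{[2m]}$. In particular we can compute in polynomial time a rational $y\in\sm_{2m}$ with $\|y-\nu^{[2m]}\|\le2\varrho$.

If the formula is satisfiable, normalizing $\mu^{[m]}$ and using \eqref{eq:window} gives $\Delta(y)=O(\varrho)$. If it is not, reducing $x$ and $y$ modulo $\ell$ gives $\Delta(y)\ge Z^{-2}-3\varrho\ge Z^{-2}/2$. By Lemma~\ref{lem:repair}, for large $n$ both $\Delta(y)$ and $\ii^\star(y)$ are at most $\exp(-m^{1-\eta})$ in the first case, and at least $Z^{-5}\ge m^{-\eta}$ in the second.
\end{proof}

\section{Additive games}\label{sec:games}

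An \emph{additive game} consists of a finite set $V$ of questions, a dimension $d$, and laws $\nu_{uv}=\nu_{vu}$ on $\ff_2^d$ for $u,v\in V$. Two players receive independent uniform questions $u$ and $v$. Without communicating they answer $a,b\in\ff_2^d$, and they win if $\nu_{uv}(a+b)>0$. The \emph{value} is the largest probability of winning. As usual, randomized strategies do not increase it. We call the game \emph{realizable} if there are laws $\mu_u$ on $\ff_2^d$ with
\[
\mu_u*\mu_v=\nu_{uv}\qquad\text{for all }u,v\in V.
\]
This is much stronger than having value one, since the whole law of $a+b$ is prescribed.

\begin{proposition}\label{prop:game}
There is a constant $C_1$ such that a 3-CNF formula with $n$ clauses, $n$ large, can be turned in time $\exp(O(\sqrt n(\log n)^{C_1}))$ into an additive game with
\[
d\ge\sqrt n,\qquad d+\log|V|\le\sqrt n(\log n)^{C_1},
\]
whose probabilities are dyadic rationals with $O(d)$ bits. If the formula is satisfiable, the game is realizable. If it is not, the game has value at most $1/\log n$.
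\end{proposition}

The proof takes up the rest of this section. It relies on two published theorems.
\begin{itemize}[itemsep=0pt]
\item \emph{Dinur \cite{dinur}.} There are $\gamma>0$ and a polynomial time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n(\log n)^{O(1)}$ clauses that preserves satisfiability, and maps unsatisfiable formulas to formulas in which every assignment violates a fraction at least $2\gamma$ of the clauses.
\item \emph{Raz \cite{raz}.} If a two-player game, with any joint law of the questions, has value at most $1-\eta$ and at most $s$ answers for each player, then its $r$-fold parallel repetition has value at most $e^{-cr}$, where $c=c(\eta,s)>0$.
\end{itemize}

\subsection{Splitting a constraint into three views}

Apply Dinur's map. A clause reads $f_1f_2f_3=0$ over $\ff_2$, where $f_i$ indicates that its $i$-th literal is false. This holds if and only if $f_1(f_2+t)=0$ and $tf_3=0$ for some value of a new variable $t$. We obtain a set $X$ of binary variables and a set $E$ of $N$ constraints
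\[
\alpha_e(\sigma)\beta_e(\sigma)=0,\qquad e\in E,\quad\sigma\in\ff_2^X,
\]
where $\alpha_e,\beta_e$ are affine functions of the variables in a set $X_e$. After padding and repeating constraints, $|X_e|=3$, every variable lies in some $X_e$, and $n\le N\le n(\log n)^{O(1)}$. The system is solvable if the formula is satisfiable. Otherwise every $\sigma$ violates at least $\gamma N$ constraints.

Let $\ff_4=\{0,1,\omega,\omega^2\}$ and $\Tr a=a+a^2$, so that $\Tr\omega=1$. Consider the group
\[
\Gamma=\ff_2^X\times(\ff_4^3)^E .
\]
An element $z$ consists of bits $z_j$, $j\in X$, and triples $(p_e,q_e,w_e)$, $e\in E$. Let $z|_e$ be the nine bits formed by the $z_j$, $j\in X_e$, and the triple of $e$. We regard $\alpha_e,\beta_e$ as functions of $z$, and write $\alpha_e^0,\beta_e^0$ for their linear parts. For $\lambda\in\ff_4^\times$ define
\begin{align*}
\pi_{e,\lambda}(z)&=\big(p_e+\lambda\alpha^0_e(z),\ q_e+\lambda\omega\beta^0_e(z),\ \Tr(\lambda w_e)\big),\\
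F_{e,\lambda}(z)&=\Tr(\lambda w_e)+\Tr\big(\lambda(p_e+\lambda\alpha_e(z))(q_e+\lambda\omega\beta_e(z))\big).
\end{align*}
The \emph{view} $\pi_{e,\lambda}$ is $\ff_2$-linear and takes $32$ values. The bit $F_{e,\lambda}$ is a function of the view, and it vanishes for exactly one view with given first two components. We call these $16$ views \emph{accepted}. The first two components are shares of $\alpha_e$ and $\omega\beta_e$ in the sense of \cite{shamir,bgw}.

\begin{lemma}\label{lem:views}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The three bits $F_{e,\lambda}(z)$ all vanish if and only if $\alpha_e\beta_e=0$ and
\begin{equation}\label{eq:graph}
w_e=p_eq_e+(\omega\beta_ep_e+\alpha_eq_e)^2 .
\end{equation}
\item Fix the bits $z_j$, $j\in X_e$, with $\alpha_e\beta_e=0$, let $(p_e,q_e)$ be uniform, and let $w_e$ be given by \eqref{eq:graph}. Then each view $\pi_{e,\lambda}(z)$ is uniform on the accepted views. The sum $(p,q,w)$ of two independent copies of the triple has the following law $\kappa$: the pair $(p,q)$ is uniform, $w=0$ if $(p,q)=0$, and $w$ is conditionally uniform otherwise.
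\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $e$. Using $\lambda^3=1$ and $\Tr(\lambda^2a)=\Tr(\lambda a^2)$ one finds
\[
F_\lambda=\Tr\big(\lambda\,[\,w+pq+(\omega\beta p+\alpha q)^2\,]\big)+\alpha\beta .
\]
The three $\lambda$ sum to zero, so $\sum_\lambda F_\lambda=\alpha\beta$. This and the nondegeneracy of the trace form give (i). In (ii), the first two components of the view are uniform and the view is accepted. For the last claim, let the copies have first components $(p',q')$ and $(p'+p,q'+q)$. Squaring is additive, so
\[
w=p'q+q'p+pq+(\omega\beta p+\alpha q)^2 ,
\]
where $(p',q')$ is uniform and independent of $(p,q)$.
\end{proof}

Thus the three views together enforce the constraint, while neither a single view nor the autoconvolution of the triple reveals how it is satisfied.

\subsection{Laws that do not depend on the solution}

Put $r=\lceil\log N\rceil$ and $k=r^2\lceil\sqrt N\rceil$. A \emph{basic question} is a pair $u=(\mathsf T,\be)$, where $\be\in E^k$ is a list of constraints and the type $\mathsf T$ is one of $\tS,\tD,\tO$ or one of the three $\lambda\in\ff_4^\times$. Given a solution $\sigma$, let $\mu^0_u$ be the uniform law on the set of $(z,\bar z)\in\Gamma^2$ that satisfy, for all $e$ in $\be$,
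\[
\begin{array}{ll}
\text{type }\tS:&z_j=\sigma_j\text{ for }j\in X_e,\text{ and \eqref{eq:graph}},\\
\text{type }\tD:&(z+\bar z)|_e=0,\\
\text{type }\tO:&\bar z|_e=0,\\
\text{type }\lambda:&\pi_{e,\lambda}(z)=\pi_{e,\lambda}(\bar z)=0 .
\end{array}
\]
Only type $\tS$ involves $\sigma$. The other sets are subgroups. Type $\lambda$ serves to inspect a view. Types $\tD$ and $\tO$ will cancel any shift that a dishonest player adds to that view.

\begin{lemma}\label{lem:laws}
For basic questions $u,v$ with lists $\be,\be'$ there are explicit laws $\nu^0_{uv}=\nu^0_{vu}$ on $\Gamma^2$, defined whether or not the system is solvable, such that $\mu^0_u*\mu^0_v=\nu^0_{uv}$ for every solution $\sigma$. The probability $\nu^0_{uv}(z,\bar z)$ depends only on $z|_e$ and $\bar z|_e$ for $e$ in $\be$ or $\be'$. Every $(z,\bar z)$ in the support passes the following tests.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
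\item If both types are $\tS$, both $\tD$, or both $\tO$, then respectively $z_j=0$, $z_j+\bar z_j=0$, or $\bar z_j=0$, for every variable $j$ occurring in both lists.
\item If $v$ has type $\lambda$ and $u$ has type $\tS$, $\tD$, or $\tO$, then respectively $F_{e,\lambda}(z)=0$, $\pi_{e,\lambda}(z+\bar z)=0$, or $\pi_{e,\lambda}(\bar z)=0$, for every $e$ in both lists.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $\nu^0_{uv}$ in four cases, and check the convolution identity in each. The remaining assertions can be read off from the definitions.

If neither type is $\tS$, let $\nu^0_{uv}$ be uniform on the sum of the two subgroups. The identity is clear.

If the types are $\tS$ and either $\tD$ or $\tO$, let $\nu^0_{uv}$ be uniform on $\Gamma^2$. A law of type $\tS$ is invariant under translation by $0\times\Gamma$. A law of type $\tD$ is invariant under the diagonal, and one of type $\tO$ under $\Gamma\times0$. So the convolution is invariant under $\Gamma^2$.

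If $u$ has type $\tS$ and $v$ has type $\lambda$, let $\nu^0_{uv}$ be uniform on the set where $F_{e,\lambda}(z)=0$ for all $e$ in both lists. Both this law and the convolution are invariant under $0\times\Gamma$ and under the subgroup of $v$. They are therefore determined by the joint law of the views $\pi_{e,\lambda}(z)$, $e$ in $\be'$. For the convolution this joint law is the same as for $\mu^0_u$. Under $\mu^0_u$, conditionally on all bits $z_j$, the views of distinct constraints are independent. They are uniform on all views if $e$ is not in $\be$, and on the accepted ones otherwise, by Lemma~\ref{lem:views}. The same is true under $\nu^0_{uv}$.

If both types are $\tS$, let $\nu^0_{uv}$ make $\bar z$, the bits $z_j$ and the triples of $z$ independent. The bits of variables occurring in both lists are zero, the triples of constraints in both lists have law $\kappa$, and everything else is uniform. These components are also independent under $\mu^0_u$ and under $\mu^0_v$. The identity follows from $\sigma_j+\sigma_j=0$ and Lemma~\ref{lem:views}.
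\end{proof}

The group $\Gamma^2$ has up to $18N$ binary coordinates, which is too many. However, each identity in Lemma~\ref{lem:laws} involves at most $36k$ of them. Let $b=\lceil\log_2(18N)\rceil$ and $d_0=36kb$, and identify $\ff_2^{d_0}$ with the polynomials of degree less than $36k$ over $\ff_{2^b}$. Evaluate at distinct points, one for each binary coordinate of $\Gamma^2$, and apply a fixed nonzero $\ff_2$-linear functional to each value. This defines a linear map $\Lambda:\ff_2^{d_0}\to\Gamma^2$ such that, for uniform $g$, any $36k$ coordinates of $\Lambda g$ are independent and uniform.

Represent laws by their densities with respect to the uniform law. If densities $f,f'$ on $\Gamma^2$ depend together on at most $36k$ coordinates, then $f\circ\Lambda$ and $f'\circ\Lambda$ are densities on $\ff_2^{d_0}$. Moreover, with $g'$ and $\xi$ uniform,
\[
\mathbb E\,f(\Lambda g')f'(\Lambda g+\Lambda g')=\mathbb E\,f(\xi)f'(\Lambda g+\xi),
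\]
so composition with $\Lambda$ commutes with their convolution. Let $\mu^1_u$ and $\nu^1_{uv}$ be the laws obtained in this way from $\mu^0_u$ and $\nu^0_{uv}$. Then $\mu^1_u*\mu^1_v=\nu^1_{uv}$ for every solution $\sigma$, and $\Lambda$ maps the support of $\nu^1_{uv}$ into that of $\nu^0_{uv}$.

The game of Proposition~\ref{prop:game} is the $r$-fold product. Its questions are $r$-tuples of basic questions, $d=rd_0$, and $\nu_{uv}$ is the product of the $r$ corresponding laws $\nu^1$. The bounds on size and time are immediate. If the system is solvable, the products of the laws $\mu^1$ realize the game.

\subsection{The value for unsatisfiable formulas}

Assume now that every assignment violates at least $\gamma N$ constraints. We compare our game with an auxiliary game $\mathcal G_0$, whose questions are $(\mathsf T,e)$ and $(\mathsf T',e')$. The types are uniform, and independent of each other and of $(e,e')$. The constraint $e$ is uniform. With probability $\frac12$ we take $e'=e$. Otherwise we choose $j$ uniformly in $X_e$, and $e'$ uniformly among the constraints with $j\in X_{e'}$. In both modes $e'$ is uniform. Each player answers with $18$ bits, the values of $(z,\bar z)$ on the coordinates of that player's constraint. They win if the sum of the answers, on the common coordinates, passes (T1) and (T2) for the one-element lists $(e)$ and $(e')$.

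\begin{lemma}\label{lem:base}
The value of $\mathcal G_0$ is at most $1-\gamma/288$.
\end{lemma}

\begin{proof}
Fix deterministic strategies that lose with probability $\eta$. Let $(z^{\mathsf T},\bar z^{\mathsf T})$ be the first player's answer to $(\mathsf T,e)$, and put
\[
\xi_e=z^{\tS}+z^{\tD}+\bar z^{\tD}+\bar z^{\tO}.
\]
Define $\xi'_e$ in the same way for the second player.

Each combination of a mode and a pair of types has probability $1/72$. So for all but a fraction $72\eta$ of the constraints $e$, the nine tests (T2) with $e'=e$ are passed. For such $e$, let $(z,\bar z)$ be the second player's answer to $(\lambda,e)$, and write $\pi=\pi_{e,\lambda}$. The tests give $\pi(z^{\tD}+\bar z^{\tD})=\pi(z+\bar z)$ and $\pi(\bar z^{\tO})=\pi(\bar z)$. Hence $\pi(\xi_e)=\pi(z^{\tS}+z)$, and $F_{e,\lambda}(\xi_e)=F_{e,\lambda}(z^{\tS}+z)=0$. This holds for all three $\lambda$, so $\xi_e$ satisfies constraint $e$ by Lemma~\ref{lem:views}.

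Likewise, in the second mode the three tests (T1) are all passed except with probability at most $72\eta$. When they are, $\xi_e$ and $\xi'_{e'}$ agree at $j$. For each variable $j$ choose a uniform $e'$ with $j\in X_{e'}$, and let $\sigma_j$ be the $j$-th bit of $\xi'_{e'}$. The expected fraction of $e$ for which $\xi_e$ and $\sigma$ differ on $X_e$ is at most $3\cdot72\eta$. Therefore $\gamma\le4\cdot72\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
It remains to bound the value. Given strategies for the additive game, play the $r$-fold repetition of $\mathcal G_0$ as follows. For each of the $r$ components, each player puts the constraint received in a uniform position of a list of length $k$, and fills the other positions uniformly. With the types received, this produces a question in $V$. The player computes the answer in $(\ff_2^{d_0})^r$, applies $\Lambda$ to each component, and restricts it to the coordinates of the constraint received. By Lemma~\ref{lem:laws}, a win in the additive game gives a win in all $r$ copies of $\mathcal G_0$.

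We compare the law of the simulated questions with the uniform one. Let $\psi$ be the density of $(e,e')$ in $\mathcal G_0$ with respect to the uniform law on $E^2$. The marginals are uniform, so $\psi\le N$, and $\psi-1$ has mean zero in each argument. In one component, the pair of lists has density
\[
\frac1{k^2}\sum_{i,i'=1}^k\psi(e_i,e'_{i'}).
\]
Under the uniform law the $k^2$ terms are uncorrelated, and each has variance at most $\mathbb E\psi^2\le N$. The total variation distance from the uniform law is thus at most $\sqrt N/(2k)$ for one component, and at most $r\sqrt N/(2k)\le1/(2r)$ for all of them. By Lemma~\ref{lem:base} and Raz's theorem, the additive game has value at most $e^{-cr}+1/(2r)$ for a constant $c>0$. For large $n$ this is at most $1/\log n$.
\end{proof}

\section{From games to signals}\label{sec:signals}

\begin{proposition}\label{prop:embed}
Given an additive game and integers $J\ge3$, $L\ge1$, one can compute $m$ and $y\in\sm_{2m}$ with
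\[
d\le\log m=O(J+\log|V|+d\log(2L)),
\]
in time polynomial in $m$ and the size of the game, such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the game is realizable, then $\Delta(y)\le d\,2^{1-L}$.
\item If $0<\delta<1$, the value is at most $\delta^5$ and $J\ge\delta^{-3}$, then
\[
\aff(y,x*x)\le\tfrac12+5\delta^{1/8}\qquad\text{for all }x\in\sm_m .
\]
\end{enumerate}
\end{proposition}

\subsection{Construction of the data}

An index of $y$ will have three groups of digits. The lowest identifies a pair of questions, the middle one carries an element of $\ff_2^d$, and the highest spreads the data over $[0,2m]$.

\emph{High digits.} Replace every question by $2J$ copies, tagged $(i,+)$ and $(i,-)$ for $1\le i\le J$, and let $\nu_{uv}$ ignore the tags. This affects neither realizability nor the value. From now on $V$ denotes the enlarged set, so $|V|\ge2J$. Put $T=3^J$. Let $\theta_u=3^i$ if $u$ has tag $(i,+)$, and $\theta_u=T-3^i$ if it has tag $(i,-)$.

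\emph{Low digits.} Identify $V$ with $\{1,\dots,|V|\}$ and put
\[
B=4|V|^4+1,\qquad M=B^4,\qquad s_u=u+u^2B+u^3B^2+u^4B^3 .
\]
A sum of four numbers $s_u$ is less than $M$, and its digits in base $B$ are the first four power sums of the indices. By Newton's identities it determines the multiset of the four indices. The same then holds for sums of two.

\emph{Middle digits.} For $g\in\ff_2$ let $b^L_g$ be the binomial law with parameters $L$ and $\frac12$, conditioned on having parity $g$. Its generating polynomial is $2^{-L}\big((1+\zeta)^L+(-1)^g(1-\zeta)^L\big)$. So $b^L_g*b^L_{g'}-b^{2L}_{g+g'}$ has generating polynomial $((-1)^g+(-1)^{g'})\,4^{-L}(1-\zeta^2)^L$. For $g\in\ff_2^d$ let $b^L_g$ be the product of these laws on $\zz^d$. Then
\begin{equation}\label{eq:parity}
\|b^L_g*b^L_{g'}-b^{2L}_{g+g'}\|\le d\,2^{1-L}.
\end{equation}
Put $\iota(t)=\sum_{i=1}^dt_i(4L+1)^{i-1}$ and $R=(4L+1)^d$.

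\smallskip
Let $m=MR(T+1)$. The data $y$ are the law of
\begin{equation}\label{eq:data}
s_u+s_v+M\iota(t)+MR(\theta_u+\theta_v),
\end{equation}
where $u,v$ are independent and uniform, $g$ has law $\nu_{uv}$, and $t$ has law $b^{2L}_g$.

If the laws $\mu_u$ realize the game, let $x\in\sm_m$ be the law of $s_u+M\iota(t)+MR\theta_u$, where $u$ is uniform, $g$ has law $\mu_u$, and $t$ has law $b^L_g$. By \eqref{eq:parity}, $\|y-x*x\|\le d\,2^{1-L}$. This proves part (i) of Proposition~\ref{prop:embed}.

A point $i$ of the support of $y$ determines, through \eqref{eq:data}, the multiset $\lambda(i)=\{u,v\}$, called its \emph{label}, and the parity $g(i)=t\bmod2$, which lies in the support of $\nu_{uv}$. For a label $\lambda=\{u,v\}$ put $s_\lambda=s_u+s_v$. Let $Y_\lambda$ be the set of support points with that label, which are those congruent to $s_\lambda$ modulo $M$. Its mass $y_\lambda$ is at most $2/|V|^2$. No carries occur when two support points are added. Hence, for support points, $i_1+i_2=i_3+i_4$ implies
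\begin{equation}\label{eq:freiman}
\lambda(i_1)\uplus\lambda(i_2)=\lambda(i_3)\uplus\lambda(i_4),\qquad g(i_1)+g(i_2)=g(i_3)+g(i_4),
\end{equation}
where $\uplus$ is the union of multisets.

The high digits were chosen so that one atom of a signal can reach only about half of the data.

\begin{lemma}\label{lem:half}
For every integer $a$, the labels $\lambda$ such that $Y_\lambda$ meets $[a,a+m]$ have total mass at most $\vartheta:=\frac12+\frac3{2J}$.
\end{lemma}

\begin{proof}
With $\Theta=\theta_u+\theta_v$, the set $Y_{\{u,v\}}$ lies in $[MR\Theta,MR(\Theta+1))$. So the values of $\Theta$ for two labels meeting $[a,a+m]$ differ by at most $T+1$.

There are $4J^2$ equally likely ordered pairs of tags. Take a pair with equal signs and indices $j<i<J$, in either order. Match it with the pair obtained by replacing $i$ with $i+1$ and changing the sign of the other tag. This changes $\Theta$ by $T+2\cdot3^i-2\cdot3^j\ge T+2$ in absolute value. We obtain $2(J-1)(J-2)$ disjoint matches, and at least one member of each misses the interval. The mass missed is at least $(J-1)(J-2)/(2J^2)\ge\frac12-\frac3{2J}$.
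\end{proof}

\subsection{An upper bound for all signals}

Assume the hypotheses of Proposition~\ref{prop:embed}(ii). Fix any $x\in\sm_m$ and put $p=x*x$. Call a residue class modulo $M$, and each of its points, \emph{heavy} if the class has $x$-mass at least $\delta$, and \emph{light} otherwise. There are at most $1/\delta$ heavy classes. Write $x=x^h+x^l$ accordingly. We shall see that the light part alone could only fit the data by winning the game, and that the heavy part can do no more than the two atoms in \eqref{eq:fold}.

Call a label $\lambda$ \emph{bad} if at least one of the following holds, and \emph{good} otherwise.
\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item $p(Y_\lambda)>y_\lambda/\delta$.
\item $s_\lambda\equiv c+c'\pmod M$ for some heavy classes $c,c'$.
\item $s_\lambda-s_{\lambda'}\equiv c-c'\pmod M$ for some heavy classes $c,c'$ and some $\lambda'\ne\lambda$.
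\end{enumerate}

\begin{lemma}\label{lem:bad}
The bad labels have total mass at most $3\delta$.
\end{lemma}

\begin{proof}
The labels in (B1) have mass at most $\delta$. There are at most $\delta^{-2}$ labels in (B2). For (B3) fix $c,c'$ and one solution $(\lambda_0,\lambda_0')$. Some question $u$ has larger multiplicity in $\lambda_0$ than in $\lambda_0'$. Any solution $(\lambda,\lambda')$ satisfies $\lambda\uplus\lambda_0'=\lambda_0\uplus\lambda'$, so $\lambda$ contains $u$. The labels containing $u$ have mass at most $2/|V|$. The total is thus at most $\delta+4\delta^{-2}/|V|$, and $|V|\ge2\delta^{-3}$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $Y'$ be the union of the $Y_\lambda$ over good $\lambda$. Then $\rho=(x^l*x^l)(Y')$ satisfies $\rho^4\le12\delta$.
\end{lemma}

\begin{proof}
Call $(a,b)$ an edge if $a$ and $b$ are light and $a+b\in Y'$. Let $a,a_0,b,b_0$ be independent with law $x$, so that $(a,b)$ is an edge with probability $\rho$. By two applications of the Cauchy-Schwarz inequality, the four pairs $(a,b)$, $(a,b_0)$, $(a_0,b)$, $(a_0,b_0)$ are all edges with probability at least $\rho^4$. Requiring also $a\not\equiv a_0$ and $b\not\equiv b_0$ modulo $M$ removes probability at most $2\delta$, since the points are light. We may assume $\rho^4>2\delta$. Fix $a_0,b_0$ for which the resulting event has conditional probability at least $\rho^4-2\delta$, and let $\lambda(a_0+b_0)=\{u_0,v_0\}$.

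On this event, \eqref{eq:freiman} gives
\begin{align}
\lambda(a+b_0)\uplus\lambda(a_0+b)&=\{u_0,v_0\}\uplus\lambda(a+b),\notag\\
g(a+b)&=g(a+b_0)+g(a_0+b)+g(a_0+b_0).\label{eq:answers}
\end{align}
Neither label on the left of the first identity equals $\{u_0,v_0\}$, because $a\not\equiv a_0$ and $b\not\equiv b_0$. So one of them contributes $u_0$ and the other $v_0$. After possibly exchanging the names $u_0$ and $v_0$, the following holds with probability at least $(\rho^4-2\delta)/2$: for some $u,v$ with $\{u,v\}$ good,
\begin{equation}\label{eq:event}
a+b_0\in Y_{\{u,v_0\}},\qquad a_0+b\in Y_{\{u_0,v\}},\qquad a+b\in Y_{\{u,v\}} .
\end{equation}
Let $c_{uv}$ be the probability of \eqref{eq:event} if $\{u,v\}$ is good, and zero otherwise. As (B1) fails for good labels, $c_{uv}\le2/(\delta|V|^2)$.

The sets $U_u=Y_{\{u,v_0\}}-b_0$, $u\in V$, are disjoint, and so are the sets $W_v=Y_{\{u_0,v\}}-a_0$, $v\in V$. They define strategies for the game. On question $u$, the first player draws $a$ from $x$ conditioned on $U_u$ and answers $g(a+b_0)$. On question $v$, the second player draws $b$ from $x$ conditioned on $W_v$ and answers $g(a_0+b)+g(a_0+b_0)$. If the conditioning set has mass zero the answer is arbitrary. Let $w_{uv}$ be the probability of winning on the questions $u,v$. Then $\sum_{u,v}w_{uv}\le\delta^5|V|^2$. By \eqref{eq:answers} the players win whenever \eqref{eq:event} holds, so
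\[
c_{uv}\le x(U_u)\,x(W_v)\,w_{uv}.
\]
At most $\delta^2|V|$ questions $u$ have $x(U_u)>\delta^{-2}/|V|$, and similarly for $v$. Use the first bound on $c_{uv}$ for the pairs involving such a question, and the second for all other pairs. This gives
\[
\frac{\rho^4-2\delta}2\le\sum_{u,v}c_{uv}\le2\delta^2|V|^2\cdot\frac2{\delta|V|^2}+\delta^{-4}\delta^5=5\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}(ii)]
Let $\beta$ be the mass of $x^l$. For a good label $\lambda$, let $l_\lambda$ be the mass of the light points $b$ with $b+c\equiv s_\lambda$ for some heavy class $c$. Since (B3) fails, no point is counted for two good labels, so $\sum l_\lambda\le\beta$. Let $h_\lambda$ be the mass of the heavy points $a$ such that $[a,a+m]$ meets $Y_\lambda$. Lemma~\ref{lem:half} gives $\sum y_\lambda h_\lambda\le\vartheta(1-\beta)$. Since (B2) fails, $x^h*x^h$ vanishes on $Y_\lambda$. Therefore
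\[
p(Y_\lambda)\le2h_\lambda l_\lambda+(x^l*x^l)(Y_\lambda)\qquad\text{for good }\lambda .
\]
Repeated use of the Cauchy-Schwarz inequality, with Lemmas~\ref{lem:bad} and~\ref{lem:light}, now yields
\begin{align*}
\aff(y,p)\le\sum_\lambda\sqrt{y_\lambda\,p(Y_\lambda)}
&\le\sqrt{3\delta}+\sqrt\rho+\sum_{\lambda\text{ good}}\sqrt{2y_\lambda h_\lambda l_\lambda}\\
&\le\sqrt{3\delta}+(12\delta)^{1/8}+\sqrt{2\vartheta\beta(1-\beta)} .
\end{align*}
The last term is at most $\sqrt{\vartheta/2}\le\frac12+\frac1J$. The claim follows from $1/J\le\delta^3$.
\end{proof}

\subsection{Proof of the main theorem, further considerations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a 3-CNF formula with $n$ clauses, apply Proposition~\ref{prop:game}, and then Proposition~\ref{prop:embed} with $J=\lceil\log n\rceil$ and $L=n^2$. For a constant $C_2$ and large $n$ this takes time $2^{o(n)}$ and produces $y\in\sm_{2m}$, of bit length polynomial in $m$, with
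\[
\sqrt n\le\log m\le\sqrt n(\log n)^{C_2}.
\]
If the formula is satisfiable, then $\Delta(y)\le d\,2^{1-n^2}$ and $\ii^\star(y)\le6\Delta(y)^{1/4}$. Both are at most $\exp(-(\log m)^2)$ for large $n$, which is case (a).

If it is not, Proposition~\ref{prop:embed}(ii) applies with $\delta=(\log n)^{-1/5}$. Thus $\aff(y,x*x)\le\frac12+o(1)$ uniformly in $x$. By \eqref{eq:standard}, $\ii^\star(y)\ge\log4-o(1)$ and $\Delta(y)\ge1-o(1)$, which is case (b) for large $n$.

With $C=2C_2+1$, an algorithm as in the theorem would run on these data in time $\exp(O(n/\log n))$. It would therefore decide satisfiability in time $2^{o(n)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to the iteration of \cite{fs}, carried out with polynomial precision. Polynomially many steps from polynomially many efficiently computed starting points cannot guarantee divergence below $\log4-\eps$, even for data as in case (a). For random starting points the same holds under ETH for randomized algorithms.

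Under that hypothesis it does not help either to assume that the model is exactly true and observed through samples. In case (a), $m^{o(\log m)}$ independent samples from $y$ have a joint law within $o(1)$ of that of samples from some $x^0*x^0$. An estimator returning $x$ with $\|x*x-x^0*x^0\|\le1-\eps$, with probability at least $2/3$, would separate the two cases upon computing $\|y-x*x\|$. Hence it cannot run in polynomial time.
\end{remark}

\begin{remark}
In the synchronous problem of \cite{fs2}, the signal and the data have the same length and $x*x$ is truncated. For normalized data, $x=\frac12\one_0+\frac12y$ achieves divergence at most $\log2$ there. This constant is again the threshold. Indeed, pad our data with zeros up to index $4m$. Setting $x_j=0$ for $j>2m$ does not increase the criterion, and then no truncation takes place and $x$ may be normalized. In the proof of Proposition~\ref{prop:embed}(ii) the support of $x$ entered only through Lemma~\ref{lem:half}. With $\vartheta=1$ in its place we get $\aff(y,x*x)\le1/\sqrt2+o(1)$. So, under ETH, divergence $o(1)$ cannot be distinguished from divergence at least $\log2-\eps$ within the time bound of Theorem~\ref{thm:main}.
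\end{remark}

\begin{remark}
The lower bounds are worst case statements, and do not conflict with the good behaviour on random signals reported in \cite{fs}. We do not claim that the power $\eps^{-4}$ in Theorem~\ref{thm:alg} is optimal, and we do not know whether the power of $\log\log m$ in Theorem~\ref{thm:main} can be removed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aim} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. In \emph{Proc. IEEE Conference on Computational Complexity}, 2014.

\bibitem{afsw} A.~Abboud, N.~Fischer, R.~Safier and N.~Wallheimer. Recognizing sumsets is NP-complete. arXiv:2410.18661, 2024.

\bibitem{brs} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc. FOCS}, 2011.

\bibitem{bc} J.~Bausch and T.~Cubitt. The complexity of divisibility. \emph{Linear Algebra Appl.}, 504:64--107, 2016. arXiv:1411.7380.

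\bibitem{bgw} M.~Ben-Or, S.~Goldwasser and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In \emph{Proc. STOC}, 1988.

\bibitem{bh} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{Proc. STOC}, 2013.

\bibitem{cl} K.~Choi and A.~D. Lanterman. An iterative deautoconvolution algorithm for nonnegative functions. \emph{Inverse Problems}, 21:981--995, 2005.

\bibitem{ct} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1:205--237, 1984.

\bibitem{dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), Article 12, 2007.

\bibitem{fs} L.~Finesso and P.~Spreij. The inverse problem of positive autoconvolution. arXiv:2111.14430, 2021.

\bibitem{fs2} L.~Finesso and P.~Spreij. Synchronous deautoconvolution algorithm for discrete-time positive signals via I-divergence approximation. arXiv:2302.12644, 2023.

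\bibitem{gh} R.~Gorenflo and B.~Hofmann. On autoconvolution and regularization. \emph{Inverse Problems}, 10:353--373, 1994.

\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62:367--375, 2001.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai. Zero-knowledge from secure multiparty computation. In \emph{Proc. STOC}, 2007.

\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27:763--803, 1998.

\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM}, 22:612--613, 1979.

\end{thebibliography}

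\end{document}
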